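# Aligning Points to Lines and Planes in Space: How Many Candidates Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $n$ point-line pairs on the plane, Jubran and Feldman compute $O(n^3)$ candidate alignments such that, for every alignment, some candidate has all $n$ distances at most 16 times as large. One list thus serves every log-Lipschitz cost function, and its length is bounded independently of the coordinates. We ask in which dimensions such a list exists. For points and $k$-flats in $\mathbb R^d$, it exists only if $k=0$ or $d=2$. Four point-line pairs in $\mathbb R^3$ with $L$-bit coordinates may already require $\Omega(L)$ candidates, for any constant approximation factor.

We then bound the dependence on $L$. For points and planes in $\mathbb R^3$, the worst-case number of candidates is $\Theta(n^6+n^5L)$, and they can be computed in polynomial time. For lines in $\mathbb R^3$ it lies between $\Omega(n^5+n^3L)$ and $O(n^5+n^4L)$. For $k$-flats in $\mathbb R^d$ with $d\ge3$, it grows as $L^{\Theta(kd)}$.

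**Index Terms:** Approximation Algorithms, Non-Convex Optimization, Points-to-Lines Alignment, Points-to-Planes Alignment, Lower Bounds

## 1 Introduction

We first describe the general notion of approximation, and then the alignment problem to which we apply it.

**Simultaneous approximation.** Let $f_1,\dots,f_n$ be real functions on a set $Q$, and let $\alpha\ge1$. We say that $x'$ *$\alpha$-approximates* $x$ if
$$|f_i(x')|\le\alpha|f_i(x)|\quad\text{for every } i\in[n]=\{1,\dots,n\}.$$
A set $C\subseteq Q$ is an *$\alpha$-centroid set* for $Y\subseteq Q$ if every $x\in Y$ is $\alpha$-approximated by a member of $C$. By default, $Y=Q$.

**Points-to-flats alignment.** Fix $d\ge2$ and $0\le k\le d-1$. An *instance* consists of $n$ pairs $(p_i,F_i)$, possibly with repetitions. Here $p_i\in\mathbb R^d$ is a point and $F_i$ is a $k$-dimensional affine subspace (a *$k$-flat*), given by linear equations. All input numbers are rationals whose numerators and denominators have at most $L$ bits. An *alignment* is a map $g(p)=Rp+t$ with $R\in SO(d)$. The functions to be approximated are
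$$D_i(g)=\operatorname{dist}(g(p_i),F_i).$$
Let $N_{d,k}(n,L,\alpha)$ be the least $N$ such that every instance has an $\alpha$-centroid set of at most $N$ alignments.

**The question.** Jubran and Feldman [1, Lemma 8] proved that $N_{2,1}(n,L,16)\in O(n^3)$, and left the extension to higher dimensions open. Their bound does not involve $L$, although it covers every trade-off between the distances, at every scale. Can any construction have this property beyond the plane? If not, how must the number of candidates grow with $L$?

### 1.1 Generalizations

A centroid set solves many optimization problems at once.

**Non-distance functions and outliers.** A non-decreasing, non-negative function $h$ is *$r$-log-Lipschitz* if $h(cx)\le c^rh(x)$ for all $c\ge1$. The framework of [1] considers
$$\operatorname{cost}(g)=f\big(\operatorname{lip}(D_1(g)),\dots,\operatorname{lip}(D_n(g))\big),\tag{1}$$
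where $\operatorname{lip}$ is $r$-log-Lipschitz and $f$ is $s$-log-Lipschitz. Examples are weighted sums, M-estimators, and sums that ignore the largest distances. A finite $\alpha$-centroid set contains an $\alpha^{rs}$-approximate minimizer of every such cost [1, Observation 5].

**Unknown matching.** A centroid set for the $n^2$ pairs $(p_i,F_j)$ is a centroid set for every matching between the points and the flats.

### 1.2 Our contribution

**The planar guarantee does not extend.** If $d\ge3$ and $k\ge1$, no function of $n$ and $\alpha$ bounds the size of a centroid set. For lines in $\mathbb R^3$ this remains true if the list only has to serve unweighted sums of a concave loss; see Theorems 8–10.

**A tight bound for planes.** For planes in $\mathbb R^3$ we compute a centroid set of size $O(n^6+n^5L)$ and prove that both terms are necessary. For lines in $\mathbb R^3$, our bounds match when $L\in O(n)$ or $n\in O(1)$. See Theorems 7 and 8.

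**All dimensions.** We determine the exponent of $L$ up to an absolute constant factor; see Theorem 10.

| Flats | Lower bound | Upper bound | Reference |
|---|---|---|---|
| Points in $\mathbb R^d$ | | $O(n^d)$ | [2] |
| Lines in $\mathbb R^2$ | | $O(n^3)$ | [1] |
| Lines in $\mathbb R^3$ | $\Omega(n^5+n^3L)$ | $O(n^5+n^4L)$ | Theorems 7, 8 |
| Planes in $\mathbb R^3$ | $\Omega(n^6+n^5L)$ | $O(n^6+n^5L)$ | Theorems 7, 8 |
| $k$-flats in $\mathbb R^d$, $d\ge3$ | $\Omega(L^{kd/40})$ | $O(n^{d^2+d+1}L^{kd})$ | Theorem 10 |

*Table 1: Worst-case size of a centroid set, for fixed $d$ and a large constant $\alpha$. The lower bounds assume that $n$ and $L/\log n$ exceed suitable constants.*

## 2 Related Work

**Centroid sets.** Lists whose size is independent of the coordinates were later found for aligning points to points in $\mathbb R^d$ [2], for regression on the unit sphere [3], and for clustering lines [4]. The closest to our problem is [2], which names lines as future work. We know of no earlier lower bound that rules out such a list for an alignment problem.

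**A single cost function.** Least-squares alignment in space can be handled by algebraic solvers [5] or semidefinite relaxations [6]. Vigneron [7] approximately optimizes sums of algebraic functions using arrangements of their level sets. These methods receive the cost in advance, and our lower bounds do not apply to them. An arrangement of $O(L)$ levels per distance on the six-dimensional space of alignments has $O(n^6L^6)$ cells, whereas our bound is linear in $L$.

**Approximate Pareto sets.** A centroid set is an approximate Pareto set for $n$ objectives. If the objective values lie between $2^{-L}$ and $2^L$, the bound of Papadimitriou and Yannakakis [8] is $O(L)^{n-1}$, and the hyperbola $xy=c$ is the standard reason for the dependence on $L$. Compton et al. [9] remove this dependence for convex sets of objective vectors. Our lower bounds show that rigidity alone produces many independent hyperbolas.

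**Borrowed ideas.** Moving to the nearest special point, and eliminating the translation first, come from [1]. Lemma 3 is a variant of the Bernstein inequality for algebraic functions [10]. The upper bound of Theorem 10 uses barycentric spanners [11], the greedy rotations of [2], and level sets as in [7], [8]. Its lower bound uses the triangles $(a,b,a+b)$ of Ruzsa and Szemerédi [12], with strict convexity playing the role it has in Behrend's construction [13].

## 3 Optimization Framework

Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $d$.

**Definition 1 (Short objects).** A polynomial is *short* if it has $O(1)$ variables, degree $O(1)$, and rational coefficients of $O(L)$ bits. A set is *short* if it is defined by a first-order formula over the reals with $O(1)$ variables and $O(1)$ atoms, each a sign condition on a short polynomial. A map is short if its graph is, and a point $x$ is short if $\{x\}$ is.

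We use two results from real algebraic geometry.

- **Quantifier elimination** [14, Theorem 14.16]. A short set has a quantifier-free description of the same kind, computable in $L^{O(1)}$ time.
- **Sign patterns** [15, Theorem 2.17]. Let $V$ be a real algebraic set of dimension at most $\kappa$, defined by polynomials of degree $O(1)$ in $O(1)$ variables. Then $s$ polynomials of degree $O(1)$ realize $O(s^\kappa)$ sign patterns on $V$.

Quantifier elimination has the following consequences.

**(a)** A short set with empty interior lies in the zero set of a non-zero short polynomial, namely the product of the non-zero polynomials in its description. In particular, a finite short subset of $\mathbb R$ has $O(1)$ elements.

**(b)** By (a) and Cauchy's root bound, a non-zero short number has absolute value between $2^{-O(L)}$ and $2^{O(L)}$.

We also use the fact that a bounded semialgebraic function of one variable has one-sided limits and finitely many discontinuities.

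The next lemma is the analogue of [1, Theorem 3] for polynomials.

**Lemma 2.** *Let $f_1,\dots,f_n$ be univariate polynomials of degree at most $m$. Let $S\subset\mathbb R$ be a finite non-empty set that contains the real part of every complex root of every non-zero $f_i$. Then every $x\in\mathbb R$ is $2^m$-approximated by its nearest point $x'\in S$.*

*Proof.* Every such root $\zeta$ satisfies $|x'-x|\le|\operatorname{Re}\zeta-x|\le|\zeta-x|$. Hence $|x'-\zeta|\le2|x-\zeta|$. Multiply over the roots of $f_i$. ∎

For algebraic functions we need a substitute for factorization.

**Lemma 3.** *Let $F$ be holomorphic on an open disc containing $\{|u|\le3\}$, and let*
$$\sum_{l=0}^m c_l(u)F(u)^l\equiv0,\tag{2}$$
*where the $c_l$ are polynomials of degree at most $m$, not all zero. Suppose that no non-zero $c_l$ has a root in $\{|u|<1\}$. Then $|F'(u)|\le K_m|F(0)|$ for $|u|\le1$, where $K_m$ depends only on $m$.*

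*Proof.* We may assume that $F\not\equiv0$ and, after dividing (2) by a power of $F$, that $c_0\not\equiv0$. The non-zero $c_l$ have at most $M=m(m+1)$ roots in total. Put $\varepsilon=1/(4M)$.

Choose a circle around $0$, of radius in $[2,3]$, at distance at least $\varepsilon$ from all the roots. This is possible because the excluded radii have measure at most $2\varepsilon M<1$. Also choose a segment from $0$ to this circle at distance at least $\varepsilon$ from all the roots. This is possible because each root has modulus at least $1$, and so excludes an angle of at most $\pi\varepsilon$. Let $U$ be the union of the circle and the segment.

For $u\in U$ and every root $\zeta$ we have $\varepsilon/4\le|u-\zeta|/|\zeta|\le4$. With $\Lambda=(4/\varepsilon)^m$, every non-zero $c_l$ therefore satisfies
$$\Lambda^{-1}\le|c_l(u)/c_l(0)|\le\Lambda .$$
In particular $c_0(u)\ne0$, so $F(u)\neq0$. The two largest terms of (2), with indices $l\ne l'$, have absolute values within a factor $m$ of each other. Thus
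$$\left|\log|F(u)|-\frac{\log|c_{l'}(0)/c_l(0)|}{l-l'}\right|\le\log(m\Lambda^2).$$
The image of $U$ under $\log|F|$ is connected, and it is covered by at most $M$ intervals of length $2\log(m\Lambda^2)$. Hence $|F|\le(m\Lambda^2)^{2M}|F(0)|$ on $U$. By the maximum principle, the same bound holds for $|u|\le2$. Cauchy's estimate completes the proof. ∎

On a curve, the dependence on $L$ is paid only once, however many functions there are.

**Theorem 4 (Simultaneous approximation on a curve).** *Let $J\subset\mathbb R$ be bounded, let $\Gamma:J\to\mathbb R^3$ be a bounded short map, and let $f_1,\dots,f_n$ be short polynomials on $\mathbb R^3$. Then $\Gamma(J)$ has a $2$-centroid set of $O(n+L)$ short points of $\mathbb R^3$.*

*Proof.* We may assume that $J$ is infinite. By (a), each coordinate $w$ of $\Gamma$ satisfies an equation $P(z,w(z))=0$, where $P$ is short and has positive degree in $w$. Replace $P$ by its square-free part, which is also short. Let $S$ be the finite short set that consists of:

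- the boundary points of $J$ and the discontinuities of $\Gamma$;
- the real parts of the roots of the leading coefficient and the discriminant, with respect to $w$, of each of the three polynomials $P$.

We take the points $\Gamma(S\cap J)$ as candidates. It remains to treat each of the $O(1)$ intervals $(a,b)\subseteq J$ between consecutive points of $S$.

On the simply connected strip $a<\operatorname{Re}z<b$, the roots of each $P(z,\cdot)$ form distinct holomorphic branches. So $\Gamma$ extends holomorphically to this strip. Redefine $\Gamma(a)$ and $\Gamma(b)$ as the limits from inside the interval. Put $G_i=f_i\circ\Gamma$, and discard the constant $G_i$.

**Near the endpoints.** The set $\{z\in[a,b]:|G_i(a)|>2|G_i(z)|\}$ is short. If it is non-empty, then $G_i(a)\neq0$, so by continuity its infimum exceeds $a$. By (b), the infimum exceeds $a$ by at least $2^{-O(L)}$. The same argument applies at $b$. Hence there is $\delta=2^{-O(L)}<(b-a)/2$ such that $\Gamma(a)$ and $\Gamma(b)$ form a $2$-centroid set for the parameters within $\delta$ of the endpoints.

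**Away from the endpoints.** By (b), $b-a\le2^{O(L)}$. Using geometric progressions from both ends, cut $[a+\delta,b-\delta]$ into $O(L)$ intervals, each shorter than its distance from $\{a,b\}$.

By (a), each $G_i$ satisfies a non-trivial equation (2) with short coefficients on $(a,b)$, and hence on the strip. Cut the intervals further at the real parts of the roots of the non-zero coefficients, and at the real zeros of $G_iG_i'$. This leaves $O(n+L)$ intervals, on each of which every $|G_i|$ is monotone.

Consider one such interval $[u-\rho,u+\rho]$. The closed disc of radius $3\rho$ around $u$ lies in the strip. The open disc of radius $\rho$ contains no root of a non-zero coefficient. Lemma 3 gives an integer $K\in O(1)$ such that, on the interval,
$$|G_i'|\le K|G_i(u)|/\rho.$$
Divide the interval into $2K$ equal parts, and take the images of their endpoints as candidates.

Given $z$ in the interval, let $z'$ be the endpoint of its part that is farther from $u$. Suppose that $|G_i(z')|>|G_i(z)|$ for some $i$. Then $|G_i(u)|\le|G_i(z)|$ by monotonicity, and so
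$$|G_i(z')|\le|G_i(z)|+|G_i(u)|\le2|G_i(z)|.\qquad∎$$

## 4 Algorithms for Aligning Points to Lines and Planes

**Notation.** Gram–Schmidt without normalization writes $F_i$ as an intersection of $d-k$ mutually orthogonal short hyperplanes $\{y:v^Ty=b\}$. Each of them defines a *residual* $\psi(R,t)=v^T(Rp_i+t)-b$, which is affine in the entries of $R$ and $t$. The function $D_i^2$ is a fixed positive combination of the squares of its residuals. So approximating all residuals approximates all distances with the same factor.

The rotation defined by a non-zero quaternion $q$ has entries that are quadratic forms in $q$ divided by $\|q\|^2$. Setting one coordinate of $q$ to $1$ gives four *charts* $x\mapsto R(x)$ on $\mathbb R^3$. Every rotation equals $R(x)$ for some chart and some $x\in[-1,1]^3$.

### 4.1 Algorithm 1: Quadratic-Candidates

Let $h$ be a non-constant short polynomial of degree at most $2$ on $\mathbb R^3$. After a short linear change of variables that diagonalizes its quadratic part, $h=\varphi_1(x)+\varphi_2(y)+\varphi_3(z)$. We cover the surface $\{h=0\}$ by at most two short maps $\gamma(z,s)$, called its *sweeps*. We permute and shift the variables as needed, and map the results back to the original coordinates.

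1. Suppose that all three $\varphi_j$ have degree $2$. Two of their leading coefficients have the same sign, so we may write $\pm h=ax^2+by^2-\varphi(z)$ with $a,b>0$. For $\varphi(z)\ge0$, let
$$\gamma(z,s)=\left(\pm\sqrt{\varphi(z)/a}\;\frac{1-s^2}{1+s^2},\ \sqrt{\varphi(z)/b}\;\frac{2s}{1+s^2},\ z\right).$$
The parameters with $|s|\le1$ already cover the surface.
2. If some $\varphi_j$, say $\varphi_2$, has degree $1$, let $\gamma(z,s)=(s,y,z)$, where $y$ solves $h(s,y,z)=0$.
3. Otherwise, we may assume that $\varphi_2$ is constant and $\varphi_1$ is not. Let $\gamma(z,s)=(\xi(z),s,z)$, where $\xi(z)$ is the smallest, or the largest, real solution $x$ of $h=0$, whenever one exists.

If $f_j$ has degree at most $2$, then $f_j(\gamma(z,s))$ equals $P_{j,z}(s)/(1+s^2)^2$ in case 1 and $P_{j,z}(s)$ otherwise, for a polynomial $P_{j,z}$ of degree at most $4$. For $l\in[5]$, let $\sigma_{j,l}(z)$ be the $l$th smallest real part of a root of $P_{j,z}$, counted with multiplicity. If $P_{j,z}$ is zero or has fewer than $l$ roots, let $\sigma_{j,l}(z)=0$. These functions are short.

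> **Algorithm 1: Quadratic-Candidates$(f_1,\dots,f_n)$**
>
> **Input:** Short polynomials of degree at most $2$ in $x_1,x_2,x_3$.
> **Output:** A set $C\subset\mathbb R^3$ that satisfies Lemma 5.
>
> 1. Append $x_1,x_2,x_3$ to the input polynomials, and set $C\gets\emptyset$.
> 2. Set $H\gets$ the non-constant polynomials among all $f_j$ and $\partial f_j/\partial x_1$.
> 3. For every $h\in H$, sweep $\gamma$ of $h$, index $j$, and $l\in[5]$:
>    - Set $\Gamma(z)\gets\gamma(z,\sigma_{j,l}(z))$, restricted to those $z$ with $\Gamma(z)\in[-256,256]^3$.
>    - Add to $C$ the centroid set for $\Gamma$ from Theorem 4.
> 4. Return $C$.

**Intuition behind Algorithm 1.** Each use of Lemma 2 removes one dimension without any dependence on $L$, provided that we move along a line, a parabola or an ellipse. The first move ends on a quadric. Every quadric is swept by curves of these three kinds, so a second move is possible. It ends on a curve that may be a hyperbola, and only there do we pay for $L$.

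### 4.2 Algorithm 2: Align-3D

> **Algorithm 2: Align-3D$(A)$**
>
> **Input:** An instance $A$ of point-line or point-plane pairs in $\mathbb R^3$.
> **Output:** A set $C$ of alignments that satisfies Theorem 7.
>
> 1. Set $\mathcal T\gets$ the affine maps from Lemma 6, and $C\gets\emptyset$.
> 2. For every $T\in\mathcal T$ and every chart $R(\cdot)$:
>    - For every residual $\psi$, set $f_\psi(x)\gets(1+\|x\|^2)\,\psi\big(R(x),T(R(x))\big)$.
>    - For every $x$ returned by Algorithm 1 on these polynomials, add $\big(R(x),T(R(x))\big)$ to $C$.
> 3. Return $C$.

**Overview of Algorithm 2.** Line 1 expresses the translation as an affine function of the rotation. Each residual then becomes a quadratic polynomial in three variables, up to a common denominator, so Algorithm 1 applies.

## 5 Statements of Main Results

All proofs for this section are in the appendix.

**Lemma 5.** *Algorithm 1 returns a $2^9$-centroid set for $[-1,1]^3$ of size $O(n^3+n^2L)$.*

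**Lemma 6.** *For every instance in $\mathbb R^d$ there is a set $\mathcal T$ of $O(n^d)$ short affine maps such that every alignment $(R,t)$ is $2^d$-approximated by $(R,T(R))$ for some $T\in\mathcal T$. For lines in $\mathbb R^3$, $O(n^2)$ maps suffice.*

### 5.1 Aligning Points to Lines and Planes

**Theorem 7.** *Algorithm 2 returns a $2^{14}$-centroid set. Its size is $O(n^6+n^5L)$ for planes and $O(n^5+n^4L)$ for lines. It takes $(L+\log n)^{O(1)}$ times this size bound to compute, with coordinates represented as algebraic numbers.*

Hence one list contains a $2^{14rs}$-approximate minimizer of every cost (1). We have not optimized this constant. For planes, no larger constant allows an asymptotically shorter list.

**Theorem 8.** *There is a constant $K$ such that, for $n\ge12$, $\alpha\ge2$ and $L\ge K\log(n\alpha)$,*
$$N_{3,2}(n,L,\alpha)\in\Omega\Big(n^6+\frac{n^5L}{\log\alpha}\Big),\qquad N_{3,1}(n,L,\alpha)\in\Omega\Big(n^5+\frac{n^3L}{\log\alpha}\Big).$$
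*Moreover, $N_{3,1}(4,L,\alpha)\in\Omega(L/\log\alpha)$ for $L\ge K\log\alpha$.*

In particular, a bounded number of candidates for four point-line pairs cannot guarantee a factor better than $2^{\Omega(L)}$. The lines in our instances have no common point, so the lower bounds make no claim about the concurrent case of a pinhole camera.

The obstruction persists if we only care about sums of concave losses. Such losses are $1$-log-Lipschitz.

**Theorem 9.** *There is a constant $K$ such that, for $\alpha\ge2$ and $L\ge K\log\alpha$, some instance of $O(\alpha)$ point-line pairs in $\mathbb R^3$ has the following property. If $C$ contains an $\alpha$-approximate minimizer of $\sum_i\operatorname{lip}(D_i(g))$ for every increasing concave function $\operatorname{lip}$ with $\operatorname{lip}(0)=0$, then $|C|\in\Omega(L/\log\alpha)$.*

### 5.2 Generalization to Higher Dimensions

**Theorem 10.** *For every $d\ge3$ there are constants $n_0,\alpha_0,K$ such that the following hold.*

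(i) *If $1\le k\le d-1$, $n\ge n_0$, $\alpha\ge2$ and $L\ge K\log\alpha$, then*
$$N_{d,k}(n,L,\alpha)\in\Omega\big((L/\log\alpha)^{\lceil kd/40\rceil}\big).$$

(ii) *If $0\le k\le d-1$, then $N_{d,k}(n,L,\alpha_0)\in O(n^{d^2+d+1}L^{kd})$.*

Together with [1] and [2], this answers our first question. **Constant-factor centroid sets whose size is bounded in terms of $n$ alone exist if and only if $k=0$ or $d=2$.**

## 6 Conclusion and Open Problems

Beyond the plane, a list of candidates that serves all cost functions must grow with the precision of the input, unless the flats are points. In $\mathbb R^3$ the growth is exactly linear, and for planes we determined the size up to a constant factor.

Two gaps remain. For lines in $\mathbb R^3$, the coefficient of $L$ lies between $n^3$ and $n^4$. For $d\ge4$, we know the exponent of $L$ only up to a constant factor.

## Appendix: Proofs of Main Results

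### A.1 Upper Bounds in Three Dimensions

**Proof of Lemma 5.** Let $x\in[-1,1]^3$.

**Step 1.** Restrict the polynomials to the line through $x$ in the direction $e_1$. At least one restriction is non-constant, since $x_1$ was appended. Move to the nearest real part of a root of a non-zero restriction, say that of $f_j$. By Lemma 2, this loses a factor of $4$. If the root is real, then $f_j$ vanishes at the new point. Otherwise the restriction has degree $2$, and $\partial f_j/\partial x_1$ vanishes there. So the new point lies on $\{h=0\}$ for some $h\in H$.

**Step 2.** Write this point as $\gamma(z,s)$ for a sweep $\gamma$ of $h$, with $|s|\le1$ in case 1. Let $s'$ be the nearest to $s$ among the numbers $\sigma_{j,l}(z)$. By Lemma 2, for every $i$,
$$|f_i(\gamma(z,s'))|\le|P_{i,z}(s')|\le16|P_{i,z}(s)|\le64|f_i(\gamma(z,s))|.$$
Thus $\gamma(z,s')$ $256$-approximates $x$. The coordinates are among the $f_i$, so this point lies in $[-256,256]^3$. It is therefore on one of the curves $\Gamma$.

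**Step 3.** Each $\Gamma$ is short and bounded. Its domain is bounded too, because $z$ is an affine function of $\Gamma(z)$. Theorem 4 applies and loses a factor of $2$. There are $O(n^2)$ curves, each contributing $O(n+L)$ points. ∎

**Proof of Lemma 6.** Fix $R$. For a set $B$ of residuals, let $\Phi_B$ be the flat of translations at which they all vanish. Start with $B=\emptyset$, and maintain $t\in\Phi_B$.

While some residual is non-constant on $\Phi_B$, choose a line in $\Phi_B$ through $t$ on which it is non-constant. Move $t$ to the nearest root of a residual that is non-constant on this line, and add that residual to $B$. By Lemma 2 this loses a factor of $2$, and it lowers $\dim\Phi_B$ by one.

After at most $d$ steps, all residuals are constant on $\Phi_B$. We may then replace $t$ by the point $T_B(R)$ of minimum norm in $\Phi_B$. The normals of the residuals in $B$ are linearly independent and do not depend on $R$, so $T_B$ is a short affine map. There are $O(n^d)$ choices of $B$.

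For lines in $\mathbb R^3$, first translate the point with the smallest distance onto its line, as in [1]. This at most doubles every distance. Then start with $B$ equal to the two residuals of that pair. At most one step remains, so there are $O(n^2)$ choices of $B$. ∎

**Proof of Theorem 7.** By Lemma 6, every alignment is $8$-approximated by $(R(x),T(R(x)))$ for some $T\in\mathcal T$, some chart, and some $x\in[-1,1]^3$. The $f_\psi$ are short polynomials of degree at most $2$. Lemma 5 gives a returned point $x'$ such that, for every $\psi$,
$$\frac{|f_\psi(x')|}{1+\|x'\|^2}\le2^9|f_\psi(x)|\le2^{11}\frac{|f_\psi(x)|}{1+\|x\|^2}.$$
The total factor is $2^{14}$, and the size is $|\mathcal T|\cdot O(n^3+n^2L)$. Every object in the construction is short, and is computed in $L^{O(1)}$ time by quantifier elimination. Sorting the cut points on each curve adds a logarithmic factor. ∎

### A.2 Lower Bounds in Three Dimensions

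We may assume that $\alpha$ is an integer. To prove a lower bound, we give a family of alignments such that no single alignment $\alpha$-approximates two of its members. Instances are padded to $n$ pairs by repetition.

**Observation 11.** *Let $F$ be an axis-parallel $j$-flat, where $j\le k\le d-1$. Replace a pair $(p,F)$ by the pairs $(p,F')$, over all axis-parallel $k$-flats $F'\supseteq F$. If $g'$ $\alpha$-approximates $g$ in the new instance, then it does so in the old one.*

Indeed, the sum of the squared distances to the flats $F'$ is a fixed positive multiple of the squared distance to $F$.

**The gadget.** Let $o\in\mathbb R^d$, let $e_1,e_2,e_3$ be three coordinate vectors, and let $c>0$. Define
$$p_0=o,\qquad p_1=o+e_1,\qquad p_2=o+e_2,$$
$$X=o+\mathbb Re_1,\qquad Z=o+\mathbb Re_3,\qquad Z_c=Z+ce_1+e_2.$$
The gadget $A_c$ consists of the pairs $(p_0,Z)$, $(p_1,X)$, $(p_2,Z_c)$, $(p_0,X)$. Denote their distances by $D_1,\dots,D_4$.

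For $d=3$, $o=0$ and $a,b\in(0,1)$, let $h_{a,b}$ be the alignment with
$$t=(0,0,a),\qquad Re_1=\big(\sqrt{1-a^2},\,0,\,-a\big),\qquad Re_2=\big(ab,\,\sqrt{1-b^2},\,b\sqrt{1-a^2}\big).$$
The last two vectors are orthonormal. If $ab=c$, the distances of $h_{a,b}$ are
$$D_1=D_2=0,\qquad D_3=1-\sqrt{1-b^2}\le b^2,\qquad D_4=a.\tag{3}$$
The next lemma shows that the trade-off $ab=c$ cannot be avoided.

Fix an integer $m\ge1$, and put $\beta=4\alpha$ and $\lambda=100\beta^2$. Assume that $c\le\lambda^{-2m-1}$. The *scales* are the numbers $a=\lambda^{-j}$ for $j\in[m]$. For a scale $a$, put $b=c/a$, and note that
$$\lambda b^2\le c\le a.\tag{4}$$
An alignment *fits* the scale $a$ if $D_1,D_2,D_3\le\beta b^2$ and $D_4\le\beta a$.

**Lemma 12.** *For every $d\ge3$, an alignment of $\mathbb R^d$ fits at most one scale.*

*Proof.* Suppose that $g$ fits $a$, and put $\varepsilon=\beta b^2$. Then $\varepsilon\le c/100$ by (4), and $D_4\le1/100$. Relative to $o$, write the projections of $g(p_0),g(p_1),g(p_2)$ onto $Z,X,Z_c$ respectively as
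$$a'e_3,\qquad xe_1,\qquad ce_1+e_2+(a'+b')e_3.$$
Here $|a'|\le D_4$. The vectors
$$u=xe_1-a'e_3,\qquad v=ce_1+e_2+b'e_3$$
are within $2\varepsilon$ of the orthonormal vectors $g(p_1)-g(p_0)$ and $g(p_2)-g(p_0)$. Bounding $\|u\|$, $\|v\|$ and $u^Tv$ in turn gives
$$|x|\ge1-2\varepsilon-|a'|\ge0.97,\qquad b'^2\le5\varepsilon,\qquad|xc-a'b'|\le5\varepsilon.$$
Hence $0.92c\le|a'b'|\le D_4\,b\sqrt{5\beta}$. Since $c=ab$,
$$a/(3\beta)\le D_4\le\beta a.$$
These intervals are disjoint for distinct scales, because $\lambda>3\beta^2$. ∎

**Proof of Theorem 8.**

**Four pairs.** Take $A_c$ with $o=0$ and $c=\lambda^{-2m-1}$. By (3), an alignment that $\alpha$-approximates $h_{a,c/a}$ fits $a$. So $m$ candidates are needed. The input numbers have $O(m\log\alpha)$ bits, so we can take $m\in\Omega(L/\log\alpha)$.

**The term $n^5L/\log\alpha$ for planes.** For an integer $\nu\ge1$, let
$$c_1=\lambda^{-2m-1}/\nu^2,\qquad c_l=lc_1\ \ (l\in[\nu]),\qquad\eta=c_1^2/(5\nu).$$
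Take the union of the gadgets $A_{c_l}$, which has $\nu+3$ pairs, and convert it to planes by Observation 11. For every $i\in[\nu]$, add the pairs
$$(p_0,\{x=i\eta\}),\quad(p_0,\{y=i\eta\}),\quad(p_1,\{z=i\eta\}),\quad(p_1,\{y=i\eta\}).$$
There are $6\nu+6$ pairs, and the numbers have $O(m\log\alpha+\log\nu)$ bits. So we can take $\nu\in\Omega(n)$ and $m\in\Omega(L/\log\alpha)$.

Given $(i_1,\dots,i_4)\in[\nu]^4$, $l\in[\nu]$ and a scale $a$, put $b=c_l/a$ and define $g$ as follows. First apply $h_{a,b}$. Then rotate around $Z$ by the small angle $\theta$ with $\sqrt{1-a^2}\sin\theta=(i_4-i_2)\eta$. Finally, translate by $(i_1,i_2,i_3)\eta$. This gives
$$g(p_0)=(i_1\eta,\,i_2\eta,\,*),\qquad g(p_1)=(*,\,i_4\eta,\,i_3\eta).$$
The last two operations move each of the three points by at most $5\nu\eta=c_1^2\le b^2$. So the distances of $g$ in $A_{c_l}$ are at most $b^2,b^2,2b^2,2a$.

Suppose that $g'$ $\alpha$-approximates $g$. Then $g'$ determines all the parameters of $g$:

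- It determines $i_1,\dots,i_4$, because zero distances must remain zero.
- It determines $l$. The distance from $g'(p_2)$ to $Z_{c_l}$ is at most $\beta b^2\le\beta\nu^2c_1^2\lambda^{2m}<c_1/2$, and these lines are at least $c_1$ apart.
- It then determines $a$, by Lemma 12.

Hence $\nu^5m$ candidates are needed.

**The term $n^3L/\log\alpha$ for lines.** Keep the gadgets as lines, and add instead the pairs $(p_0,Z+i\eta e_1)$ and $(p_1,X+i\eta e_3)$ for $i\in[\nu]$. The same argument with $i_2=i_4=0$ shows that $\nu^3m$ candidates are needed.

**The term $n^6$ for planes.** Near the identity, write $g(p)=p+t+\omega\times p+O(\|\omega\|^2)$ for $\|p\|\le1$, where $\omega$ is the rotation vector. Consider the six coordinates
$$g(p_0)_x,\quad g(p_0)_y,\quad g(p_0)_z,\quad g(p_1)_y,\quad g(p_1)_z,\quad g(p_2)_z.$$
They vanish at the identity, and their differential there is $(t_1,t_2,t_3,t_2+\omega_3,t_3-\omega_2,t_3+\omega_1)$, which is invertible. So they attain every value in $[0,1/K_0]^6$, for an absolute integer $K_0$.

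For each of the six coordinates and each $i\in[\nu]$, take the point-plane pair that sets this coordinate to $i/(K_0\nu)$. Every choice of one pair from each of the six groups is satisfied exactly by some alignment. No alignment satisfies two different choices, so $\nu^6$ candidates are needed.

**The term $n^5$ for lines.** Let $\sigma=1/(K_1\alpha\nu^2)$ for a large absolute integer $K_1$. Group $0$ consists of the pairs $(0,X+i\sigma^2e_2)$ for $i\in[\nu]$. For $r=1,\dots,4$, let $(q_r,v_r)$ be $(e_2,e_1)$, $(-e_2,e_1)$, $(e_3,e_1)$, $(e_2,e_3)$ respectively. Group $r$ consists of the pairs
$$\big(q_r,\ q_r+i\sigma v_r+\mathbb R(q_r\times v_r)\big),\qquad i\in[\nu].$$
Given $(i_0,\dots,i_4)\in[\nu]^5$, define $g$ by $t_2=i_0\sigma^2$, $t_3=0$ and
$$t_1-\omega_3=i_1\sigma,\qquad t_1+\omega_3=i_2\sigma,\qquad t_1+\omega_2=i_3\sigma,\qquad\omega_1=i_4\sigma.$$
The vector $t+\omega\times q_r$ has component $i_r\sigma$ along $v_r$ and component $O(\nu\sigma^2)$ along $q_r$. So pair $i_0$ of group $0$ has distance zero, and pair $i_r$ of group $r$ has distance $O(\nu^2\sigma^2)$. In an $\alpha$-approximation of $g$, the first distance is zero and the other four are below $\sigma/2$. This determines all five indices, so $\nu^5$ candidates are needed. ∎

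**Proof of Theorem 9.** Let $\mu=5\alpha$. Take $A_c$ with $c=\lambda^{-2m-1}$, and repeat each of its first three pairs $\mu$ times. For a scale $a$ and $b=c/a$, define the increasing concave function
$$\operatorname{lip}_a(x)=\min\{x/b^2,\mu\}+\mu x/a.$$
By (3) and (4), the cost of $h_{a,b}$ is at most $\mu\operatorname{lip}_a(b^2)+\operatorname{lip}_a(a)\le4\mu$.

An $\alpha$-approximate minimizer thus has cost at most $\beta\mu$. This forces $D_4\le\beta a$, and $\min\{D_i/b^2,\mu\}\le\beta$ for $i\le3$. Since $\mu>\beta$, the minimizer fits $a$. Lemma 12 gives $|C|\ge m\in\Omega(L/\log\alpha)$. ∎

### A.3 Higher Dimensions

**Proof of Theorem 10(i).** In both cases below, the instance has $O(1)$ pairs and its numbers have $O(m\log\alpha)$ bits. So it suffices to force $m^\kappa$ candidates for an integer $\kappa\ge kd/40$.

**Case (i): $k=1$.** Theorem 8 covers $d=3$. For $d\ge4$, choose $\kappa=\lfloor d/4\rfloor$ disjoint blocks of four coordinates. Let $c=\lambda^{-2m-1}$ and $H=3/c^2$. In each block, with basis $e_1,\dots,e_4$, place the gadget $A_c$ at $o=He_4$.

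For a scale $a$ and $b=c/a$, define a rotation of the block as follows. Apply the linear part of $h_{a,b}$, fixing $e_4$. Then rotate $e_4$ towards $e_3$ by the small angle $\phi$ with $H\sin\phi=a$. For $p\in\{0,e_1,e_2\}$, the image of $o+p$ differs from $o+h_{a,b}(p)$ by at most
$$H(1-\cos\phi)+2\sin(\phi/2)\le3/H\le b^2.$$
So every $\alpha$-approximation fits $a$ in this gadget. The blocks are rotated independently, and by Lemma 12 each of the $m^\kappa$ choices of scales needs its own candidate.

**Case (ii): $k\ge2$.** Let $w=\lfloor(k+2)/4\rfloor$, so that $w\ge k/5$ and $4w-1\le k+1\le d$. Choose $\lfloor d/(4w-1)\rfloor$ disjoint blocks of $4w-1$ coordinates. Each block will carry $w^2$ independent parameters with $m$ values each. This gives
$$\kappa=w^2\lfloor d/(4w-1)\rfloor\ge wd/8\ge kd/40.$$

In this case let $\lambda=K_2\alpha^2$, for a large integer $K_2$ that depends on $d$. Put $\tau=\lambda^{-2m}$, $M=3w^2$ and $\delta=\tau^{M-1/2}$.

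*The alignments.* Name the coordinates of a block $u_1,\dots,u_w$, $v_1,\dots,v_w$, $z_2,\dots,z_{2w}$. For every $a,b\in[w]$, choose a parameter $\theta_{ab}\in\{\lambda,\lambda^2,\dots,\lambda^m\}$, and put
$$x_{ab}=\tau^{M+(a-b)^2}\theta_{ab},\qquad y_{ab}=\tau^{M+(a-b)^2}/\theta_{ab},\qquad\mu_{ab}=x_{ab}y_{ab}.$$
The product $\mu_{ab}$ does not depend on the parameters. We have $x_{ab},y_{ab}\le\delta$, and the choice of $M$ gives
$$\delta^3\le\tau\mu_{ab},\qquad\text{hence}\qquad\delta^2\le\tau\min\{x_{ab},y_{ab}\}.\tag{5}$$
Let $S$ be the skew-symmetric matrix with $S_{z_{a+b},u_a}=x_{ab}$ and $S_{z_{a+b},v_b}=y_{ab}$ in every block. Its only other non-zero entries are those forced by skew-symmetry. The alignment is $R=\exp S$, $t=0$.

Fix a block and $a,b\in[w]$, and abbreviate $u=u_a$, $v=v_b$, $z=z_{a+b}$ and $\mu=\mu_{ab}$. For every $c\in\{2,\dots,2w\}$,
$$|S_{z_c,u}|\le\tau^{M+(c-2a)^2-1/2},\qquad|S_{z_c,v}|\le\tau^{M+(c-2b)^2}.$$
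Since $(c-2a)^2+(c-2b)^2=2(a-b)^2+2(c-a-b)^2$, we obtain
$$S_{zu}S_{zv}=\mu,\qquad|S_{iu}S_{iv}|\le\tau\mu\ \text{ for every } i\ne z.\tag{6}$$
We have $R=I+S-S^TS/2+O(\delta^3)$ and $S_{uv}=0$. By (5) and (6), both $R_{uv}$ and $R_{vu}$ equal $-\mu/2+O(\tau\mu)$.

*The instance.* Let $T$ be the identity matrix, except that $T_{u_av_b}=T_{v_bu_a}=-\mu_{ab}/2$ in every block. Take the pair $(0,\{0\})$. For every block, with span $W$, and all coordinates $i,j$ of that block (including $i=j$), take the pair
$$\big(e_j,\ \{y\in W:y_i=T_{ij}\}\big).$$
Its distance under $R$ is $|R_{ij}-T_{ij}|$. These flats are axis-parallel and have dimension at most $4w-2\le k$, so Observation 11 applies.

*Recovering the parameters.* Suppose that $(I+E,t')$ $\alpha$-approximates $(R,0)$. Then $t'=0$. For every coordinate $j$ of a block and every $i\in[d]$,
$$|E_{ij}|\le\alpha\big(|S_{ij}|+O(\delta^2)\big).\tag{7}$$
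For $i$ in the block of $j$, this follows from the pair indexed by $(i,j)$. For other $i$, it follows from the pair indexed by $(j,j)$. The pairs indexed by $(u,v)$ and $(v,u)$ also give $E_{uv}+E_{vu}=-\mu+O(\alpha\tau\mu)$.

Columns $u$ and $v$ of $I+E$ are orthogonal, so
$$\sum_iE_{iu}E_{iv}=-(E_{uv}+E_{vu})=\mu+O(\alpha\tau\mu).$$
By (5)–(7), the terms with $i\ne z$ contribute $O(\alpha^2\tau\mu)$. For large $K_2$, it follows that $|E_{zu}E_{zv}|\ge\mu/2$. By (5) and (7), we also have $|E_{zu}|\le2\alpha x_{ab}$ and $|E_{zv}|\le2\alpha y_{ab}$. Therefore
$$x_{ab}/(4\alpha)\le|E_{zu}|\le2\alpha x_{ab}.$$
Since $\lambda>8\alpha^2$, the matrix $E$ determines every $\theta_{ab}$. So $m^\kappa$ candidates are needed. ∎

**Proof of Theorem 10(ii).**

**Step 1: reduction to $O(1)$ pairs.** In this step, scale the residuals to have unit normals. They lie in the space of affine functions of $(R,t)$, which has dimension $M=d^2+d+1$.

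Given $g$ and $\varepsilon>0$, divide the residuals of pair $i$ by $D_i(g)+\varepsilon$. Among the resulting functions, choose a basis of their span with maximum volume. By Cramer's rule, each of the functions is a combination of this basis with coefficients in $[-1,1]$.

The basis comes from a set $B$ of at most $M$ pairs, and the same $B$ occurs along a sequence $\varepsilon\to0$. If $g'$ $\alpha$-approximates $g$ on $B$, then every basis function has absolute value at most $\alpha$ at $g'$. Letting $\varepsilon\to0$ gives $D_i(g')\le\sqrt d\,M\alpha D_i(g)$ for all $i$.

There are $O(n^M)$ sets $B$. So it suffices to find an $O(1)$-centroid set of size $O(L^{kd})$ when $n\le M$.

**Step 2: removing extreme distances.** By Lemma 6, a compact set of alignments is a $2^d$-centroid set. By continuity, every alignment $2$-approximates all alignments in some neighbourhood of itself. So a finite $2^{d+1}$-centroid set exists. Hence the following statement holds for all small $\tau>0$:

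> Every alignment $g$ is $2^{d+1}$-approximated by an alignment $g'$ whose distances all lie in $\{0\}\cup[\tau,1/\tau]$.

Since $n\in O(1)$, the values $\tau\in(0,1]$ for which it holds form a short interval with left endpoint $0$. By (b), applied to the right endpoint, it holds for some $\tau=2^{-O(L)}$.

**Step 3: a centroid set of dimension at most $kd$.** We adapt the argument of [2]. Let $q_i$ be the projection of $g'(p_i)$ onto $F_i$. We modify $g'$ while tracking the *errors*, that is, the distances from the images of the $p_i$ to the fixed points $q_i$.

First translate so that the smallest error, say that of pair $i_0$, vanishes. This at most doubles each error. The errors are now $\|RP_i-Q_i\|$, where $P_i=p_i-p_{i_0}$ and $Q_i=q_i-q_{i_0}$.

Suppose that we have orthonormal systems $u_1,\dots,u_j$ and $v_1,\dots,v_j$ with $Ru_l=v_l$ for all $l$, starting from $j=0$. Let $P_i'$ and $Q_i'$ be the components of $P_i$ and $Q_i$ orthogonal to the respective systems. Among the rotations with $Ru_l=v_l$, the squared error of pair $i$ is a constant plus $\|RP_i'-Q_i'\|^2$. Call $i$ *active* if $P_i'\ne0$ and $Q_i'\ne0$. We stop if $j=d-1$ or no index is active.

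Otherwise, let $\theta_i$ be the angle between $RP_i'$ and $Q_i'$, and choose an active index with the smallest angle. Align its two directions by a planar rotation through this angle that fixes $v_1,\dots,v_j$. Append its normalized $P_i'$ and $Q_i'$ to the two systems. The errors of inactive indices do not change. Each active point moves by at most
$$2\|P_i'\|\sin(\theta_i/2)\le2\|RP_i'-Q_i'\|,$$
so its error at most triples.

When we stop, all rotations with $Ru_l=v_l$ have the same errors. Choose one by completing both systems to positively oriented orthonormal bases, using Gram–Schmidt on the standard basis. The resulting alignment $g''$ $3^d$-approximates $g'$. Given the chosen indices, it is a short function of at most $d$ points $q_i\in F_i$.

Semialgebraic maps do not increase dimension. So all such $g''$ lie in one short set $Y$ of dimension at most $kd$.

**Step 4: counting.** Apply (a) to the projection of $Y$ onto each set of $kd+1$ coordinates. The resulting polynomials have degree $O(1)$ and define an algebraic set of dimension at most $kd$ that contains $Y$.

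Consider the $O(L)$ polynomials $D_i^2$ and $D_i^2-4^j$, over all $i$ and all integers $j$ with $\tau\le2^j\le2\cdot3^d/\tau$. They realize $O(L^{kd})$ sign patterns on $Y$. Choose one alignment of $Y$ for each pattern.

Let $\hat g$ be the chosen alignment with the pattern of $g''$. If $D_i(g')=0$, then $D_i(g'')=0$, and so $D_i(\hat g)=0$. Otherwise, some $j$ in the above range satisfies
$$D_i(g'')\le3^dD_i(g')\le2^j<2\cdot3^dD_i(g'),$$
and then $D_i(\hat g)\le2^j$. Thus $\hat g$ $(2\cdot3^d)$-approximates $g'$, and hence $(4\cdot6^d)$-approximates $g$. ∎
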